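\documentclass[a4paper,11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\title{Computability of simple games without dummies: A complete investigation of universal axioms is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\N}{\mathbb{N}}
\newcommand{\REC}{\mathrm{REC}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ofo}{\mathrm{ofo}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\maketitle

\begin{abstract}
Consider simple games with countably infinitely many players, none of whom is a dummy.
Call an axiom ``universal'' if, like monotonicity, it imposes a fixed condition on all tuples of coalitions.
We show that no algorithm decides whether a given universal axiom is satisfied by a computable game of this kind,
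even for axioms that imply monotonicity, properness, and strongness.
The question becomes decidable if computability is weakened to continuity
(each outcome is determined by finitely many players).
Whenever the answer is then yes, every nonrecursive oracle suffices to compute such a game.
A simple axiom separates the two requirements: every monotonic, computable game without dummies
reduces to majority voting among three blocs when the other votes are suitably fixed,
while some monotonic, continuous games without dummies do not.

\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

Following \citet{may53}, a \emph{complete investigation} of a list of axioms determines,
for each way of satisfying some of them and violating the rest, whether any rule does so.
\citet{km11} made such an investigation for simple games with countably many players.
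They found that, among games without a finite carrier, computability is \emph{independent of}
monotonicity, properness, strongness, and nonweakness:
a combination of these axioms and their negations is met by a computable game
exactly when it is met by a noncomputable one.
They read this as evidence that computability is logically unrelated to the conventional axioms.

In this paper, we ask whether that conclusion, and the method behind it, extend to other axioms of the same form.
We consider all \emph{universal axioms}, which impose a fixed condition on every tuple of coalitions of a fixed length.
Monotonicity, properness, and strongness are examples.
We take the infinite population seriously by requiring games to be \emph{dummy-free}:
each player can affect the outcome in some situation.\footnote{%
The main examples $\omega[A]$ of \citet{km11} are dummy-free.
For the set~$B$ in the proof of their Lemma~14, the string $B[2k+2]$ is nondetermining,
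while by their Lemma~8 it becomes determining when the vote of player $2k$ or $2k+1$ is reversed.}

Our main finding (Theorem~\ref{thm:main}) is that
\emph{no algorithm decides whether a universal axiom is satisfied by some computable, dummy-free game}.
This is so even for axioms that admit only monotonic, proper, strong games.
Nor can an algorithm decide whether computability is independent of a given universal axiom
within the class of dummy-free games (Corollary~\ref{cor:indep}).
A particular complete investigation may succeed, but for these games there is no general method of making one.

Two further results show that computability itself is responsible.
A game is \emph{continuous} if the status of each coalition is settled by the votes of finitely many players.
Computable games are continuous.
We show (Theorem~\ref{thm:cont}) that one \emph{can} decide whether a universal axiom is satisfied by
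a continuous, dummy-free game, and that if it is, then \emph{every nonrecursive oracle} computes such a game.
We also give a simple axiom for which the oracle is indispensable (Theorem~\ref{thm:triple}).
A monotonic, dummy-free, continuous game can avoid ever reducing to majority voting among three blocs,
the structure behind Condorcet's paradox. A computable one cannot.

\bigskip

We close the Introduction with some background.

Computability is already known to restrict games.
It excludes nonprincipal ultrafilters \citep{mihara97} and conflicts with anonymity \citep{mihara04}.
It also forces a nonweak game to have a finite Nakamura number \citep{km08jme,km08scw}.
These restrictions follow from continuity alone, as the treatment in \citet{km08jme} shows.
The restrictions found here do not, so the existence of determining strings is not enough to prove them.

Universal axioms correspond to the constraints that define minor-closed classes of finite functions \citep{pippenger02}.
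The closest undecidability results that we know of are those of \citet{larrauri25}.
He reduces tiling problems to questions about such classes, for example whether a class contains a cyclic function.
We also use tilings, but our question prescribes no symmetry or other algebraic structure on which to draw them.
The main task is to find such a structure in an \emph{arbitrary} monotonic, computable, dummy-free game.
Countable structures that have copies computable from exactly the nonrecursive oracles were constructed by
\citet{slaman98} and \citet{wehner98}.
Theorem~\ref{thm:cont} shows that, in our setting, this is the only pattern other than ``all oracles'' and ``no oracle.''
Other tools are credited where they are used.

\section{Framework}

\subsection{Simple games}

We use the framework of \citet{km11}.
The set of players is $N=\N=\{0,1,2,\ldots\}$.
A \textbf{coalition} is a recursive subset of~$N$, and $\REC$ is the Boolean algebra of coalitions.
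A \textbf{(simple) game} is a function $\omega\colon\REC\to\{0,1\}$.
A coalition~$S$ is \textbf{winning} if $\omega(S)=1$ and \textbf{losing} otherwise.
We write $S(i)\in\{0,1\}$ for the \emph{vote} of player~$i$, which is 1 if $i\in S$.

A game is \textbf{monotonic} if $S\subseteq S'$ implies $\omega(S)\le\omega(S')$.
It is \textbf{proper} if $S$ and $S^c$ never both win, and \textbf{strong} if they never both lose.
It is \textbf{nonweak} if it has a winning coalition and no player belongs to all of them.
Games with all four properties are of \textbf{type~1}.
A game is \textbf{infinite} if it has no finite \emph{carrier}, that is,
no finite $F$ such that $\omega(S)=\omega(S\cap F)$ for all~$S$.

Player~$i$ \textbf{matters} if $\omega(S\cup\{i\})\ne\omega(S\setminus\{i\})$ for some coalition~$S$;
otherwise she is a \textbf{dummy}.
A game is \textbf{dummy-free} if every player matters.
A dummy-free game is infinite.
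If it is also monotonic, proper, and strong, then it is of type~1,
because a strong game that is not nonweak is dictatorial \citep[Lemma~2]{km11}.

\subsection{The computability notion}

\noindent\textbf{Notation}.
A \emph{string} is a finite sequence of 0's and 1's.
For $Y\subseteq N$, the \emph{initial segment} $Y[n]$ is the string $Y(0)\cdots Y(n-1)$.
When a string~$\sigma$ is used as a coalition, it stands for $\{i:\sigma(i)=1\}$.
Intervals such as $[n,m)$ and $[n,\infty)$ are sets of players, and $\sd$ denotes symmetric difference.
A \emph{tree} is a set of strings closed under taking prefixes.
A \emph{path} of a tree is a set all of whose initial segments lie in the tree.
Finally, $\varphi_e$ is the $e$th partial recursive function, and ``r.e.''\ means recursively enumerable.\enspace$\|$

\medskip

A game $\omega$ is \textbf{computable} if some partial recursive function returns $\omega(S)$ on input~$e$
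whenever $\varphi_e$ is the characteristic function of~$S$.

\begin{definition}
A string is \textbf{winning} (\textbf{losing}) \textbf{determining} if all coalitions extending it win (lose).
It is \textbf{nondetermining} if it is neither.
A game is \textbf{continuous} if every coalition has a determining initial segment.
Given an \emph{oracle} $X\subseteq\N$, a game is \textbf{$X$-effective} if there are
a set $T_1$ of winning determining strings and a set $T_0$ of losing determining strings, both r.e.\ in~$X$,
such that every coalition has an initial segment in $T_0\cup T_1$.
\end{definition}

Thus a game is $X$-effective if a program with access to~$X$ can decide each coalition by reading finitely many votes.
This is the sense in which we say that an oracle computes a game.
A game is continuous if and only if it is $X$-effective for some~$X$.
For recursive~$X$, the $X$-effective games are the computable games (Proposition~\ref{prop:km}).

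\subsection{Universal axioms}

\begin{definition}
A \textbf{universal axiom} is a sentence ``for all coalitions $S_1,\ldots,S_r$, $\psi$,''
where $\psi$ is a propositional combination of statements ``$t$ is winning''
and each term~$t$ is built from $S_1,\ldots,S_r$ by union, intersection, and complementation.
A \textbf{model} of a set of axioms is a game satisfying all of them.
\end{definition}

For example, monotonicity says that if $S_1$ wins, so does $S_1\cup S_2$.
As this illustrates, side conditions of inclusion or disjointness can be absorbed into the terms.
A finite conjunction or disjunction of universal axioms is equivalent to a universal axiom.
These axioms make sense for a $\{0,1\}$-valued function on any Boolean algebra.
If such a function~$g$ satisfies a universal axiom and $h$ is a Boolean homomorphism into its domain,
then $g\circ h$ satisfies the axiom too.

\begin{definition}
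A \textbf{majority triple} consists of pairwise disjoint coalitions $A_1,A_2,A_3$,
together with a coalition~$S$ disjoint from them, such that
each $S\cup A_a$ loses and each $S\cup A_a\cup A_b$ with $a\ne b$ wins.
\end{definition}

In a monotonic game, this means that once $S$ votes yes and the remaining outsiders vote no,
the three blocs decide by majority.
``There is no majority triple'' is a universal axiom.

\section{Overview of the Results}\label{sec:overview}

We state here the three theorems proved in Sections~\ref{sec:triple}--\ref{sec:main}.
The first shows that a simple axiom can distinguish computability from continuity.

\begin{theorem}\label{thm:triple}
Every monotonic, dummy-free, computable game has a majority triple.
On the other hand, the monotonic games without majority triples include
\textup{(i)}~a dummy-free, $X$-effective game for each nonrecursive~$X$, and
\textup{(ii)}~an infinite computable game \textup{(}with dummies\textup{)}.
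\end{theorem}

The second shows that the choice of a nonrecursive oracle never makes a difference.

\begin{theorem}\label{thm:cont}
For any set $\Sigma$ of universal axioms, the following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] $\Sigma$ has an infinite continuous model;
\item[\textup{(b)}] for every nonrecursive~$X$, $\Sigma$ has a dummy-free, $X$-effective model.
\end{enumerate}
There is an algorithm that decides, given a finite~$\Sigma$, whether these conditions hold.
\end{theorem}

It follows that every universal axiom belongs to exactly one of the three classes in Table~\ref{table},
and that membership in Class~I is decidable.
The main theorem says that Classes II and~III cannot be told apart.

\begin{table}[ht]
\caption{Existence of Dummy-Free Models of a Universal Axiom}\label{table}
\begin{center}
\begin{tabular}{lcccl}\hline\hline
Class & Continuous & With an oracle & Computable & Example \\ \hline
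I & no & no & no & ultrafilter axioms \\
II & yes & yes & no & monotonic, no majority triple \\
III & yes & yes & yes & monotonic, proper, strong \\ \hline
\end{tabular}

\medskip
\parbox{120mm}{\footnotesize
The column ``With an oracle'' refers to $X$-effective models and is the same for all nonrecursive~$X$.
The first example is in Class~I because a continuous ultrafilter has a finite winning coalition and so is dictatorial.}
\end{center}
\end{table}

A \textbf{tile system} $\TT$ consists of \emph{tiles} $1,\ldots,q$, where $q\ge1$, and two binary relations $E_1,E_2$ on them.
A \emph{tiling} of the square $\{0,\ldots,k\}^2$ is an assignment~$\tau$ of tiles to its points such that
\[
(\tau(a,b),\tau(a+1,b))\in E_1 \quad\text{and}\quad (\tau(a,b),\tau(a,b+1))\in E_2
\]
whenever the points involved lie in the square.
The system is \textbf{solvable} if every square has a tiling.

\begin{theorem}\label{thm:main}
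From a tile system $\TT$ one can compute a universal axiom $\Phi_\TT$,
which implies monotonicity, properness, and strongness, such that
\begin{enumerate}
\item[\textup{(i)}] $\Phi_\TT$ has a dummy-free, $X$-effective model for every nonrecursive~$X$;
\item[\textup{(ii)}] $\Phi_\TT$ has a dummy-free, computable model if and only if $\TT$ is solvable.
\end{enumerate}
Consequently, the set of universal axioms that have a dummy-free, computable model is not recursive, and not even r.e.
The same is true if the model is required to be of type~1.
\end{theorem}

Following \citet{km11}, say that computability is \emph{independent of} an axiom \emph{within} a class of games
if the following holds both for the models of the axiom in the class and for the other games in the class:
they include a computable game if and only if they include a noncomputable one.

\begin{corollary}\label{cor:indep}
No algorithm decides whether computability is independent of a given universal axiom
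within the class of dummy-free games.
The same is true within the class of dummy-free, continuous games.
\end{corollary}

Three remarks are in order.
First, since the set in Theorem~\ref{thm:main} is not r.e.,
no sound, effectively axiomatized theory proves all the true ``yes'' entries of the computable column.
Second, our results are consistent with the table of \citet{km11}, which concerns four particular axioms and allows dummies.
Third, the axioms $\Phi_\TT$ are designed for the reduction, and we claim no normative appeal for them.
We also do not determine the exact arithmetical complexity of the problem;
in particular, we do not know whether Class~II is r.e.

\section{Preliminary Results}\label{sec:prelim}

We rely on four published results, besides Ramsey's theorem and K\"onig's lemma.

\begin{prop}[\citealp{km08jme}, Theorem~4]\label{prop:km}
A game is computable if and only if it is $\emptyset$-effective.
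\end{prop}

In a monotonic game, call a coalition \emph{blocking} if its complement loses.

\begin{prop}[\citealp{gurvich77}; \citealp{klnsw93}]\label{prop:gurvich}
Let $g$ be a nonconstant monotonic game on a finite set of players.
Suppose that every minimal winning coalition meets every minimal blocking coalition in exactly one player.
Then $g$ is given by a formula in $\wedge$ and $\vee$ in which each player who matters occurs exactly once
and no other player occurs.
\end{prop}

A surjection $\rho\colon\{1,\ldots,n\}\to\{1,\ldots,M\}$ is \emph{rigid} if
$\min\rho^{-1}(1)<\cdots<\min\rho^{-1}(M)$. We then say that $\rho$ is a rigid surjection from $n$ to~$M$.

\begin{prop}[\citealp{gr71}]\label{prop:gr}
For all positive integers $k\le M$ and $r$, there is an~$n$ with the following property.
For any coloring of the rigid surjections from $n$ to~$k$ with $r$ colors,
there is a rigid surjection $\rho$ from $n$ to~$M$ such that
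$\pi\circ\rho$ has the same color for all rigid surjections $\pi$ from $M$ to~$k$.
\end{prop}

\begin{prop}[\citealp{berger66}]\label{prop:berger}
The set of solvable tile systems is not recursive.
\end{prop}

Berger considers tilings of the plane, whose existence is equivalent to solvability by compactness.
Since the unsolvable systems form an r.e.\ set, the solvable ones do not.

We also need three lemmas.
The second is a simple case of a familiar argument \citep[see][]{chaitin76}.
The third uses a counting idea from the theory of bounded queries \citep{bggo93}.

\begin{lemma}\label{lem:path}
If $\omega$ is infinite and continuous, then its tree of nondetermining strings has a path,
and no such path is recursive.
\end{lemma}

\begin{proof}
If all strings of length~$n$ were determining, $[0,n)$ would be a carrier.
So the tree is infinite and has a path by K\"onig's lemma.
A recursive path would be a coalition with no determining initial segment.
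\end{proof}

\begin{lemma}\label{lem:width}
Let $L$ be a recursive set containing at most $k$ strings of each length.
If all initial segments of~$Y$ are in~$L$, then $Y$ is recursive.
\end{lemma}

\begin{proof}
The strings all of whose prefixes are in~$L$ form a recursive tree with at most $k$ paths.
Fix an initial segment~$\sigma$ of~$Y$ that no other path extends.
To compute $Y[n]$, search for a length $m\ge\max\{n,|\sigma|\}$ at which
all strings of the tree extending~$\sigma$ agree below~$n$.
Such a length exists by K\"onig's lemma.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $X$ be nonrecursive and let $J$ be a nonempty finite set.
There is an $X$-recursive $f\colon\N\to J$ that agrees with each recursive $f'\colon\N\to J$ at some argument.
\end{lemma}

\begin{proof}
Identify $\N$ effectively with the set of pairs $(n,\gamma)$, where $\gamma\colon\{0,1\}^n\to J$.
Let $f(n,\gamma)=\gamma(X[n])$, and suppose that a recursive $f'$ differs from $f$ everywhere.
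Let $L$ consist of the strings~$\sigma$ such that $\gamma(\sigma)\ne f'(|\sigma|,\gamma)$
for all $\gamma\colon\{0,1\}^{|\sigma|}\to J$.
Then $L$ is recursive and contains every $X[n]$.
It has fewer than $|J|$ strings of each length, since otherwise some $\gamma$ would map those strings onto~$J$.
This contradicts Lemma~\ref{lem:width}.
\end{proof}

\section{Games without Majority Triples}\label{sec:triple}

This section proves Theorem~\ref{thm:triple}. We begin with the examples.

Let $k_0,k_1,\ldots$ be distinct players, and let $b_0,b_1,\ldots$ be a sequence in which both 0 and~1 occur infinitely often.
Assume that every coalition~$S$ has an~$s$ with $S(k_s)=b_s$, and let $\omega(S)=b_s$ for the least such~$s$.
This lexicographic game is monotonic.
Each $k_s$ matters, as is seen from a coalition that is decided at a step $s'>s$ with $b_{s'}\ne b_s$.

The game has no majority triple.
Suppose it had one, and take the least~$s$ with $k_s\in A_1\cup A_2\cup A_3$, say $k_s\in A_1$.
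When $A_1$ votes~$b_s$, the outcome does not depend on the votes of $A_2$ and~$A_3$.
In a majority triple it does, whichever way $A_1$ votes.

For (i), take $k_s=s$ and $b_s=1-X(s)$.
For (ii), let $k_0,k_1,\ldots$ list $\{k:\varphi_k(k)\in\{0,1\}\}$ effectively, and take $b_s=\varphi_{k_s}(k_s)$.
A coalition with characteristic function $\varphi_{k_s}$ is then decided by step~$s$.
This is the diagonal device of \citet{km11}.

\begin{lemma}\label{lem:readonce}
A nonconstant monotonic game on a finite set of players that has no majority triple
satisfies the hypothesis of Proposition~\ref{prop:gurvich}.
\end{lemma}

\begin{proof}
Let $W$ be minimal winning and $B$ minimal blocking. They meet, by monotonicity.
If $W\cap B$ has two or more members, split it into nonempty sets $A_1$ and~$A_2$.
Let $A_3=(W\cup B)^c$ and $S=W\setminus B$.
Then $S\cup A_1$ and $S\cup A_2$ lose by the minimality of~$W$, and $S\cup A_3=B^c$ loses.
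Also $S\cup A_1\cup A_2=W$ wins, and $S\cup A_3\cup A_a$ wins for $a=1,2$ by the minimality of~$B$.
This is a majority triple.
\end{proof}

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:triple}]
Suppose $\omega$ is monotonic, dummy-free, and computable, and has no majority triple.
Say that a player $j\ge|\sigma|$ \emph{matters after}~$\sigma$ if her vote changes the value of some coalition extending~$\sigma$.
By continuity the coalition can be taken finite, so this relation is r.e.
Call $\sigma$ \emph{full} if every $j\ge|\sigma|$ matters after it.
The empty string is full, and full strings are nondetermining.
Given a full string~$\sigma$, we will compute $b\in\{0,1\}$ such that $\sigma b$ is full.
Iteration then yields a recursive path, contradicting Lemma~\ref{lem:path}.

Let $n=|\sigma|$, and define $g_M(S)=\omega(\sigma\cup S)$ for $S\subseteq[n,M)$.
Each $j\ge n$ matters in $g_M$ for all large~$M$.
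For large~$M$, fix a formula for~$g_M$ as in Proposition~\ref{prop:gurvich}, using Lemma~\ref{lem:readonce}.
In it, player~$n$ is joined by $\wedge$ or $\vee$ to a subformula~$\chi_M$.
Call the vote~1 \emph{safe for}~$M$ if the connective is $\wedge$, and the vote~0 safe if it is~$\vee$.
Fixing the safe vote just deletes $n$ from the formula, so all the other players in the formula still matter.
Fixing the unsafe vote makes all players in~$\chi_M$ irrelevant.
Hence $\sigma b$ is full whenever $b$ is safe for infinitely many~$M$.
In particular, $\sigma0$ or $\sigma1$ is full.

Using Proposition~\ref{prop:km}, search for a winning determining string and a losing determining string
that have a common length~$m$, extend~$\sigma$, and differ only at~$n$.
They exist because $n$ matters after~$\sigma$.
Next, search for a vote~$b$ such that every $j$ with $n<j<m$ matters after~$\sigma b$.
This search ends by the preceding paragraph.

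We claim that $b$ is safe for all large~$M$, so that $\sigma b$ is full.
Take $M\ge m$ so large that all these players~$j$ matter in $g_M$ when $n$ votes~$b$.
If $b$ is unsafe for~$M$, then all players in $\chi_M$ lie in $[m,M)$.
Let everyone in $[m,M)$ vote~$b$.
Then $\chi_M$ has the value~$b$, which makes the vote of~$n$ irrelevant.
This contradicts the choice of the two determining strings.
\end{proof}

\section{Continuous Games}\label{sec:cont}

This section proves Theorem~\ref{thm:cont}.
Clearly (b) implies~(a).
We show that (a) yields a finite object, called a scheme, and that a scheme yields~(b).\footnote{%
The use of a Ramsey theorem to reduce functions to finitely many canonical ones, and so to obtain an algorithm,
follows the pattern of \citet{bpt13}.
Functions determined by the order of first occurrence are studied by \citet{lehtonen14}.}

Think of committees that vote in successive rounds, each with the set $\Gamma=\{0,1\}^3$ of \emph{seats}.
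A \emph{ballot} is a subset of~$\Gamma$; it is \emph{unanimous} if it is $\emptyset$ or~$\Gamma$.
Let $C$ be the set of the $256$ ballots.
Let $p$, $u_0$, and $u_1$ be the ballots consisting of the seats whose first, second, and third coordinate, respectively, is~1.
A word $c_1\cdots c_M\in C^M$ can be viewed as a subset of $\{1,\ldots,M\}\times\Gamma$.
Call $g\colon C^M\to\{0,1\}$ \textbf{good} if
\begin{enumerate}
\item[(G1)] $g$ satisfies $\Sigma$;
\item[(G2)] whenever $c_j$ is unanimous, $g(c_1\cdots c_M)$ does not depend on $c_{j+1},\ldots,c_M$;
\item[(G3)] for $1\le j\le M$ and $b\in\{0,1\}$, $g$ has the value~$b$ on every word beginning with $p^{j-1}u_b$.
\end{enumerate}
Let $\ofo(w)$ be the word listing the distinct letters of~$w$ in the order of their first occurrence.
A \textbf{scheme} is a $\{0,1\}$-valued function~$F$ on nonempty words such that
$F(w)=F(\ofo(w))$ for all~$w$ and the restriction of~$F$ to each $C^M$ is good.

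\begin{lemma}\label{lem:scheme}
If $\Sigma$ has an infinite continuous model, then it has a scheme.
\end{lemma}

\begin{proof}
Let $\omega$ be the model and $Y$ a path given by Lemma~\ref{lem:path}.
By continuity, we can choose $0=n_0<n_1<\cdots$ so that for each $j\ge1$:
\begin{itemize}
\item every string of length $n_j$ that is constant on $[n_{j-1},n_j)$ is determining;
\item $Y[n_{j-1}]$ has a losing determining extension $\alpha^0_j$ and a winning determining extension $\alpha^1_j$,
both of length~$n_j$.
\end{itemize}
Fix $M$. For $j\le M$, map each player $i\in[n_{j-1},n_j)$ to the seat $(Y(i),\alpha^0_j(i),\alpha^1_j(i))$ of round~$j$.
Map all later players to one fixed seat of round~$M$.
Taking preimages is a Boolean homomorphism from $C^M$ to~$\REC$, and its composition with~$\omega$ is good.
So there are good functions for all~$M$.

If $g$ is good on $C^n$ and $\rho$ is a rigid surjection from $n$ to~$M$, let
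\[
g^\rho(c_1\cdots c_M)=g(c_{\rho(1)}\cdots c_{\rho(n)}).
\]
Then $g^\rho$ is good.
Indeed, (G1) is preserved under homomorphisms, and (G2) and (G3) are preserved
because $\rho$ takes only values below~$j$ before it first takes the value~$j$.
Note that $(g^\rho)^\pi=g^{\pi\circ\rho}$.

Color each rigid surjection $\pi$ from $n$ to~$k$ by the function~$g^\pi$; the number of colors depends only on~$k$.
Apply Proposition~\ref{prop:gr} for $k=1,\ldots,256$ in turn, starting from a large enough~$n$.
For each $M\ge256$ we obtain a good $g_M$ on $C^M$ such that, for each $k\le256$,
the function $g_M^\pi$ is the same for all rigid surjections $\pi$ from $M$ to~$k$.
Every word~$w$ is obtained from $\ofo(w)$ by a rigid surjection.
Hence $g_M(w)=F_M(\ofo(w))$ for some function $F_M$ on the finitely many words without repeated letters.

One function occurs as $F_M$ for infinitely many~$M$. Let $F$ be its composition with $\ofo$.
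Each restriction of~$F$ has the form $g_M^\rho$, so it is good.
\end{proof}

\begin{lemma}\label{lem:seating}
If $\Sigma$ has a scheme and $X$ is nonrecursive, then $\Sigma$ has a dummy-free, $X$-effective model.
\end{lemma}

\begin{proof}
Let $F$ be a scheme.
Call a seat \emph{active in round}~$j$ if there are two words of a common length greater than~$j$, both ending in~$\emptyset$,
that differ only at that seat of round~$j$ and have different values under~$F$.
Let $\Gamma_j$ be the set of these seats.
It is nonempty, since by (G3) the value changes as we pass from $p^{j-1}u_0\emptyset$ to $p^{j-1}u_1\emptyset$ one seat at a time.
Doubling the first letter of the two words shows that $\Gamma_j\subseteq\Gamma_{j+1}$ for $j\ge2$.
So $|\Gamma_j|$ has a constant value $e\ge1$ from some round $j_0$ on.

We partition $N$ into committees, the $j$th of size $|\Gamma_j|$.
Form the committees $j<j_0$ from the first players.
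Cut the remaining players into consecutive groups of size~$2e$.
Let $J$ be the set of $e$-element subsets of the $2e$ positions in a group, and take $f$ from Lemma~\ref{lem:hit}.
Split group~$n$ into two committees, namely $f(n)$ and the rest.
Any coalition~$S$ is constant on some $e$ members of each group, and such members can be chosen recursively.
By the choice of~$f$, therefore, \emph{every coalition is constant on some committee}.

Give the active seats of round~$j$ to the members of committee~$j$, one each, in increasing order.
Give the other seats of that round to its first member.
Let $c_j(S)$ be the set of seats of round~$j$ held by members of~$S$.
For each coalition~$S$, some $c_j(S)$ is unanimous.
By (G2) and $F=F\circ\ofo$, the value $F(c_1(S)\cdots c_M(S))$ is then the same for all $M\ge j$.
Define $\omega(S)$ to be this value. The game $\omega$ is $X$-effective.

An instance of an axiom mentions finitely many coalitions, so a single $M$ serves for all of them.
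Since $S\mapsto c_1(S)\cdots c_M(S)$ is a Boolean homomorphism, (G1) shows that $\omega$ satisfies~$\Sigma$.

Finally, let $i$ be a player, and let $w,w'\in C^M$ witness the activity of the active seat she holds.
Let $S$ consist of the holders of the active seats in~$w$.
Then $c_1(S)\cdots c_M(S)$ ends in~$\emptyset$ and differs from~$w$ only at inactive seats of rounds before~$M$.
Changing those seats one at a time gives $\omega(S)=F(w)$.
In the same way, $\omega(S\sd\{i\})=F(w')$. So $i$ matters.
\end{proof}

It remains to decide whether a finite~$\Sigma$ has a scheme.
There are finitely many functions with $F=F\circ\ofo$, and each can be tested on words of bounded length.
Indeed, a violation of an axiom with $r$ variables is given by a word over the alphabet~$C^r$.
Deleting its repeated letters does not change the value of $\ofo$ on any term, so length $256^r$ suffices for~(G1).
For such functions, (G2) amounts to $F(wcv)=F(wc)$ for unanimous~$c$,
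and (G3) amounts to $F(u_bv)=F(pu_bv)=b$.
It suffices to check these for possibly empty words $w$ and~$v$ without repeated letters.
This completes the proof of Theorem~\ref{thm:cont}.

\section{Computable Games}\label{sec:main}

This section proves Theorem~\ref{thm:main}.

The idea is as follows.
A computable game cannot leave a recursive path undecided.
If it is also monotonic and dummy-free, this forces it to keep many essentially different coalitions undecided at the same time.
We call such a family a fork and describe it by finitely many winning and losing coalitions (Section~\ref{sec:forks}).
The axiom $\Phi_\TT$ demands that certain Boolean combinations of the members of any fork spell out a tiling
(Section~\ref{sec:axiom}).
A noncomputable game can meet this demand by having no forks (Section~\ref{sec:layered}).
For solvable~$\TT$, we build a computable game in which every fork meets it (Section~\ref{sec:model}).

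\subsection{Forks}\label{sec:forks}

Fix a game. For coalitions $A$, $B$, and $S$, write $A\rhd_S B$ if
\[
(S\cup A)\setminus B \text{ wins}\quad\text{and}\quad (S\setminus A)\cup B \text{ loses}.
\]
Write $A\prec B$ if there are coalitions $S$, $S'$, and $B_0\supseteq B_1\supseteq B_2\supseteq B_3\supseteq B$ such that
\[
A\rhd_{S'}B_0 \quad\text{and}\quad B_j\rhd_S B_{j+1}\ \text{ for } j=0,1,2.
\]
Intuitively, $A\prec B$ says that someone in~$A$ is consulted strictly before everyone in~$B$.
Say that $S$ is \textbf{open to}~$B$ if $S\cup B$ wins and $S\setminus B$ loses.

\begin{definition}
A tuple $(P,P',Q_1,\ldots,Q_k)$ of coalitions, where $k\ge1$, is a \textbf{fork} if, with $D=P\sd P'$,
\begin{enumerate}
\item[(F1)] $N\prec Q\sd Q'$ and $Q\sd Q'\prec D$ for any two entries $Q,Q'$ in different positions of $(P,Q_1,\ldots,Q_k)$;
\item[(F2)] there is a coalition $B$ such that $D\prec B$ and all of $P,P',Q_1,\ldots,Q_k$ are open to~$B$.
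\end{enumerate}
\end{definition}

Deleting some, but not all, of the $Q_j$ from a fork leaves a fork.

\begin{lemma}\label{lem:forks}
A monotonic, dummy-free, computable game has a fork $(P,P',Q_1,\ldots,Q_k)$ for every $k\ge1$.
\end{lemma}

\begin{proof}
By monotonicity, a string $\sigma$ is nondetermining if and only if it is open to $[|\sigma|,\infty)$.
So the nondetermining strings form a recursive tree.
Let $Y$ be a path of it, which is nonrecursive by Lemma~\ref{lem:path}.

\emph{Step}~1: \emph{There is a strictly increasing recursive function $h$ with $h(i)>i$ such that}
\begin{equation}\label{eq:h}
A\prec B \quad\text{whenever $A$ has a member $\le i$ and $B\subseteq[h(i),\infty)$.}
\end{equation}
Fix $i$. Since $i$ matters and the game is monotonic and continuous,
there are a finite $S'$ and an $n_0>i$ with $\{i\}\rhd_{S'}[n_0,\infty)$.
Given~$n_j$, the coalition $Y[n_j]\cup[n_j,\infty)$ wins and $Y[n_j]$ loses.
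By continuity there is $n_{j+1}>n_j$ such that $Y[n_j]\cup[n_j,n_{j+1})$ wins and $Y[n_j]\cup[n_{j+1},\infty)$ loses.
Thus $S=Y[n_3]$ and $B_j=[n_j,\infty)$ satisfy $B_j\rhd_S B_{j+1}$ for $j=0,1,2$.

So finite sets $S,S'$ and numbers $i<n_0<\cdots<n_3$ satisfying these four relations $\rhd$ exist.
Since the game is computable, some such data can be found from~$i$ by search.
Let $h(i)$ exceed the resulting $n_3$ and all earlier values of~$h$.
Now \eqref{eq:h} follows, because in a monotonic game $A\prec B$ is preserved when $A$ grows or $B$ shrinks.

\emph{Step}~2.
Call a string \emph{live} if it is nondetermining and extends $Y[h(0)]$. The live strings form a recursive set.
We claim that \emph{for arbitrarily large~$i$, there are two live strings of length $h(i)$ whose first difference is at~$i$}.
Otherwise, for all large~$i$, every live extension of $Y[i]$ of length $h(i)$ would have the value $Y(i)$ at~$i$,
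since $Y[h(i)]$ is one such extension.
We could then compute $Y$ one vote at a time.

Consequently, from any number~$a$ we can compute a player $i(a)\ge h(a)$ and
live strings $P_a,P'_a$ of length $m(a):=h(i(a))$ whose first difference is at~$i(a)$.

\emph{Step}~3.
Let $L$ be the set of strings~$\sigma$ that have a live extension of length $m(|\sigma|)$.
It is recursive and contains all initial segments of~$Y$.
By Lemma~\ref{lem:width}, it contains more than $k$ strings of some length~$a$.
Choose $k$ of them different from the prefix of $P_a$ of length~$a$,
and extend them to live strings $Q_1,\ldots,Q_k$ of length~$m(a)$.
Put $P=P_a$ and $P'=P'_a$.

Any two of $P,Q_1,\ldots,Q_k$ agree below $h(0)$ and differ below~$a$.
The least member of $D$ is $i(a)\ge h(a)$.
So \eqref{eq:h} gives (F1).
It also gives $D\prec B$ for $B=[m(a),\infty)$, and all the strings are open to~$B$. So (F2) holds.
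\end{proof}

\subsection{The axiom}\label{sec:axiom}

Fix a tile system $\TT$ with $q$ tiles, and let $\kappa=8+2q$.
For $0\le t\le q$, let $H_t$ be the graph on $\{1,\ldots,\kappa\}$ with the edges
\[
\{1,3\},\ \{1,4\},\ \{1,5\},\ \{3,4\},\ \{2,6\},\ \{2,7\},\ \{2,8\}
\]
and the edges $\{7+2s,8+2s\}$ for $1\le s\le t$.
Thus vertices 1 and~2 have degree three, and only the first of them lies in a triangle.
The graph has exactly $t$ \emph{isolated edges}, that is, components consisting of one edge.

Given coalitions $P,P',R_1,\ldots,R_\kappa$, let $D=P\sd P'$ and
\[
Z=(R_1\sd R_2)\setminus(R_3\cup\cdots\cup R_\kappa),\qquad
G_t=\bigcup_{\{a,b\}\in H_t}(R_a\cap R_b).
\]
For a coalition~$U$ and $0\le t\le q$, let
\[
\langle U,t\rangle=P\sd\bigl(D\cap(G_t\cup(U\cap Z))\bigr).
\]
Say that $U$ \textbf{shows} the tile $t\in\{1,\ldots,q\}$ if $\langle U,t\rangle$ wins and
$\langle U,t'\rangle$ loses for every other $t'\in\{0,\ldots,q\}$.
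A coalition shows at most one tile.

\begin{definition}
A tuple $(P,P',R_1,\ldots,R_\kappa,Q,Q')$ is \textbf{regular} if the following hold for every coalition~$U$:
\begin{enumerate}
\item[(R1)] $\emptyset$ shows a tile;
\item[(R2)] for each tile $t$, $U$ shows $t$ if and only if $U\setminus(Q\cap Q')$ shows~$t$;
\item[(R3)] for $e=1,2$, if $U\setminus(Q\cap R_e)$ shows a tile~$t$,
then $U\cup(Q\cap R_e)$ shows a tile $t'$ with $(t,t')\in E_e$.
\end{enumerate}
The axiom $\Phi_\TT$ states that the game is monotonic, proper, and strong, and that
for every fork with $\kappa+4$ entries, either the fork or the tuple of the complements of its entries is regular.
\end{definition}

Being a fork of a given length is an existential condition, and being regular is a universal one.
So $\Phi_\TT$ can be written as a universal axiom, effectively in~$\TT$.

\begin{lemma}\label{lem:necessary}
If $\Phi_\TT$ has a dummy-free, computable model, then $\TT$ is solvable.
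\end{lemma}

\begin{proof}
Fix $k\ge1$.
By Lemma~\ref{lem:forks}, the model has a fork $(P,P',R_1,\ldots,R_\kappa,Q_1,\ldots,Q_M)$ with $M$ as large as we wish.
For $j<j'$, the tuple $(P,P',R_1,\ldots,R_\kappa,Q_j,Q_{j'})$ is a fork.
By Ramsey's theorem, we may pass to $2k+1$ of the $Q_j$, renumbered $Q_1,\ldots,Q_{2k+1}$,
such that all of these tuples are regular or none is.
In the latter case, replace every entry by its complement.
In both cases all the tuples are now regular, which is all that we use below.
The meaning of ``shows'' is the same for all of them.

Let $O=\bigcup_{j<j'}(Q_j\cap Q_{j'})$.
By repeated use of (R2), what $U$ shows depends only on $U\setminus O$.
For $0\le a,b\le k$, let
\[
U_{a,b}=\bigl(R_1\cap(Q_1\cup\cdots\cup Q_a)\bigr)\cup\bigl(R_2\cap(Q_{k+1}\cup\cdots\cup Q_{k+b})\bigr).
\]
By (R1), $U_{0,0}=\emptyset$ shows a tile.
Suppose that $U_{a,b}$ shows~$t$ and $a<k$.
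Since $U_{a,b}\cap Q_{a+1}\subseteq O$, the coalition $U_{a,b}\setminus(Q_{a+1}\cap R_1)$ also shows~$t$.
Apply (R3) with $(Q,Q')=(Q_{a+1},Q_{2k+1})$.
It follows that $U_{a+1,b}$ shows a tile $t'$ with $(t,t')\in E_1$.
The same argument, with $Q_{k+b+1}$ and $e=2$, applies to $U_{a,b+1}$ when $b<k$.
So every $U_{a,b}$ shows exactly one tile, and these tiles form a tiling of $\{0,\ldots,k\}^2$.
\end{proof}

\subsection{A class of monotonic, proper, strong games}\label{sec:layered}

To construct models of $\Phi_\TT$, we need games whose forks can all be identified.

Partition $N$ into consecutive, finite, nonempty \textbf{levels} $N_0,N_1,\ldots$ with $N_0=\{0,1\}$.
A \textbf{test} at level $n\ge1$ has two parts.
The first is a possibly empty family of pairwise disjoint subsets of~$N_n$, called \emph{clauses}, each with one or two members.
A \emph{transversal} is a set consisting of exactly one member of each clause.
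The second part labels each transversal ``win,'' ``lose,'' or ``pass.''
The result of the test on a coalition~$S$ is
\begin{itemize}
\item ``lose,'' if $S$ is disjoint from some clause;
\item ``win,'' if $S\cap N_n$ properly includes a transversal;
\item the label of $S\cap N_n$, if it is a transversal.
\end{itemize}
Exactly one of these cases occurs.\footnote{%
Two-element clauses play the role of the pairs 10 and 01 in the p-strings of \citet{km11}.
They allow arbitrary labels without violating monotonicity.}

Call $S$ \emph{standard} if $S\cap N_0=\{1\}$.
A \textbf{layered game} is defined as follows.
A coalition wins if it includes~$N_0$ and loses if it is disjoint from~$N_0$.
A standard coalition takes tests at levels $1,2,\ldots$ until the result is ``win'' or ``lose.''
The test at level~$n$ may depend on the votes at the lower levels.
We require that this process stop for every standard coalition.
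Finally, if $S^c$ is standard, then $\omega(S)=1-\omega(S^c)$.

A layered game is continuous, proper, and strong.
Players 0 and~1 matter as soon as there are both winning and losing standard coalitions.
For a coalition~$A$, let $\ell(A)$ be the least level that $A$ meets, with $\ell(\emptyset)=\infty$.

\begin{lemma}\label{lem:mono}
In a layered game, if $S$ and $S'$ agree below level~$n$ and $S\cap N_n\subsetneq S'\cap N_n$, then $\omega(S)\le\omega(S')$.
In particular, the game is monotonic.
\end{lemma}

\begin{proof}
If $n=0$, then $S$ is disjoint from~$N_0$ or $S'$ includes it.
Let $n\ge1$, and suppose the two coalitions are standard.
Either they stop before level~$n$ with the same value, or they take the same test at level~$n$.
In the latter case, $S$ loses if it misses a clause, and otherwise $S'$ wins.
If their complements are standard, apply this argument to $S'^c$ and~$S^c$.
In the remaining cases, level~0 gives them the same value.
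\end{proof}

\begin{lemma}\label{lem:order}
In a layered game, $A\prec B$ implies $\ell(A)<\ell(B)$.
\end{lemma}

\begin{proof}
First, $A\rhd_S B$ implies $A\ne\emptyset$, by monotonicity.
It also implies $\ell(A)\le\ell(B)$.
Otherwise Lemma~\ref{lem:mono}, applied at level $\ell(B)$, would give
$\omega((S\cup A)\setminus B)\le\omega((S\setminus A)\cup B)$.

Now let $S,S',B_0,\ldots,B_3$ witness $A\prec B$.
Then $\ell(A)\le\ell(B_0)\le\ell(B_3)\le\ell(B)$, and $n:=\ell(B_0)$ is finite.
It suffices to refute $\ell(B_3)=n$, so assume this equality.
For $j=0,1,2$, the coalition
\[
W_j=(S\setminus B_j)\cup(B_j\setminus B_{j+1})
\]
wins, and $L_j=(S\setminus B_j)\cup B_{j+1}$ loses.
All of them agree with $S$ below level~$n$.

Suppose $n\ge1$. Since $W_0$ and $L_0$ have different values, $S$ or $S^c$ is standard.
The relations $\rhd_S$ and $\rhd_{S^c}$ coincide in a proper, strong game, so we may assume that $S$ is standard.
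For the same reason, $S$ reaches level~$n$; consider the clauses of the test it takes there.
If $n=0$, consider instead the single clause~$N_0$.
In both cases, a coalition agreeing with $S$ below level~$n$ loses if it misses a clause,
and wins if its part in $N_n$ properly includes a transversal.

A clause has at most two members, so it misses $B_j\setminus B_{j+1}$ for some $j\le2$.
It meets the winning coalition~$W_j$, so it meets $S\setminus B_j\subseteq S\setminus B_2$.
Thus $S\setminus B_2$ includes a transversal.
Since $B_3\subseteq B_2$ meets~$N_n$, the set $L_2\cap N_n$ includes that transversal properly.
Hence $L_2$ wins, a contradiction.
\end{proof}

\begin{lemma}\label{lem:shape}
Let $(P,P',Q_1,\ldots,Q_k)$ be a fork in a layered game, and let $n=\ell(P\sd P')$.
Then $2\le n<\infty$, and any two of $P,Q_1,\ldots,Q_k$ differ below level~$n$.
Moreover, after complementing all entries if necessary,
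every entry is standard and passes the tests at levels $1,\ldots,n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order}, $0<\ell(Q\sd Q')<n<\ell(B)$ for $Q,Q'$ as in (F1) and $B$ as in~(F2).
This gives the first assertion and shows that all entries agree on~$N_0$.
For each entry~$Q$, the coalitions $Q\cup B$ and $Q\setminus B$ agree with $Q$ through level~$n$ and have different values.
So the votes of~$Q$ through level~$n$ do not settle the outcome, which is the second assertion.
\end{proof}

\begin{lemma}\label{lem:noforks}
For each nonrecursive~$X$, there is a dummy-free, $X$-effective layered game with no forks.
It is a noncomputable model of every~$\Phi_\TT$.
\end{lemma}

\begin{proof}
Let each level $n\ge1$ have one player.
Its test has the single clause $N_n$ if $n\in X$, and no clause otherwise.
The only transversal is labeled ``pass.''
No coalition passes all the tests, since $X$ is nonrecursive.
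So we have an $X$-effective layered game.
A standard coalition stopping at level~$n$ loses if $n\in X$ and wins otherwise.
Both kinds of level occur infinitely often, so every player matters.

By Lemma~\ref{lem:shape}, a fork would give two different transversals that pass the same test.
So there are no forks, and $\Phi_\TT$ holds.
The game is noncomputable by Lemma~\ref{lem:forks}.
\end{proof}

\subsection{A computable model}\label{sec:model}

In this subsection, we assume that $\TT$ is solvable and \emph{construct a dummy-free, computable model of~$\Phi_\TT$}.

Let $K$ be Kleene's tree: the set of strings~$\sigma$ such that, for no $e<|\sigma|$,
the computation $\varphi_e(e)$ halts within $|\sigma|$ steps with the value~$\sigma(e)$.
It is an infinite recursive tree with no recursive path.
For $n\ge1$, let $V_n$ consist of the strings of length~$n$ together with $\kappa$ extra points.
\emph{Identify the players at level~$n$ with the three-element subsets of~$V_n$.}
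The \emph{star} of $v\in V_n$ is the set of players at level~$n$ that contain~$v$.
Compute, by search, a tiling $\tau_n$ of $\{0,\ldots,|V_n|\}^2$.

Call a graph a \emph{code} if it has exactly two vertices of degree at least three and exactly one of these lies in a triangle.
Its \emph{position} is the pair of their degrees, with that of the vertex in a triangle first.
A code on a subset of~$V_n$ is \emph{correct} if its number of isolated edges is the tile that $\tau_n$ assigns to its position.
On ten or more vertices, the empty graph, the complete graph, and the complement of a code are not codes.

\medskip

\noindent\textbf{Construction of the tests}.
A standard coalition arrives at level~$n$ with a \emph{current string} $\sigma\in K$ of length $n-1$,
beginning with the empty string.
Let $x,x'$ be the two extensions of~$\sigma$ of length~$n$, and let $V'=V_n\setminus\{x,x'\}$.
Note that $|V'|\ge\kappa\ge10$.
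The test has
\begin{itemize}
\item for each $v\in V'$, the clause whose only member is $\{x,x',v\}$;
\item for each \emph{edge} $\{u,v\}\subseteq V'$, the clause whose two members are $\{x,u,v\}$ and $\{x',u,v\}$.
\end{itemize}
A transversal assigns $x$ or $x'$ to each edge, so it determines two complementary graphs on~$V'$.
The stars of $x$ and $x'$ are the two transversals that treat all edges alike.
The labels are as follows.
\begin{enumerate}
\item[(L1)] The star of $z\in\{x,x'\}$ passes if $z\in K$; the current string then becomes~$z$.
\item[(L2)] A transversal wins if one of its two graphs is a correct code.
\item[(L3)] Every other transversal loses.
\end{enumerate}

\begin{lemma}\label{lem:game}
These tests define a computable, dummy-free layered game.
\end{lemma}

\begin{proof}
A standard coalition passing all the tests would give a recursive path of~$K$.
So the process stops on every standard coalition.
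The tests are effective, so the game is computable.

Fix $n\ge1$. Since $K$ has a string of length $n-1$, some standard coalition reaches level~$n$.
Fix its votes at the lower levels.
There is a losing transversal, given by a copy of $H_0$ on the extra points.
There is a winning one, given by a copy of $H_t$ with $t=\tau_n(3,3)$,
and interchanging $x$ and~$x'$ gives another winning one.
A player in a clause belongs to one of these two winning transversals, and deleting her makes it lose.
A player in no clause makes the losing transversal win by joining it.
So every player at level~$n$ matters.
We have found winning and losing standard coalitions, so players 0 and~1 matter too.
\end{proof}

\begin{lemma}\label{lem:sufficient}
This game satisfies $\Phi_\TT$.
\end{lemma}

\begin{proof}
Being layered, the game is monotonic, proper, and strong.
Let
\[
(P,P',R_1,\ldots,R_\kappa,Q,Q')
\]
be a fork, and let $n=\ell(D)$.
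Complement the entries if necessary, as in Lemma~\ref{lem:shape}.
We show that the resulting tuple is regular.

Each entry passes level~$n$. So its part in $N_n$ is the star of a string of length~$n$,
and the prefix of length $n-1$ of that string determines the entry below level~$n$.
Since $P$ and $P'$ first differ at level~$n$, their strings are the two extensions $x,x'$ of one string~$\sigma$.
Let $r_1,\ldots,r_\kappa,y,y'$ be the strings of $R_1,\ldots,R_\kappa,Q,Q'$.
By Lemma~\ref{lem:shape}, their prefixes of length $n-1$ differ from one another and from~$\sigma$.
Hence \emph{they are distinct members of~$V'$}.

The set $D\cap N_n$ is the union of the two-element clauses of the test for~$\sigma$.
Identify each such clause with its edge.
A clause is included in $R_a$ if its edge is incident with~$r_a$, and is disjoint from $R_a$ otherwise.
The same holds for $Q$ and~$y$, and for $Q'$ and~$y'$.
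Call an edge \emph{free} if it joins $r_1$ or $r_2$ to a vertex outside $\{r_1,\ldots,r_\kappa\}$.
Then, within $D\cap N_n$:
\begin{itemize}
\item $G_t$ consists of the edges of the copy of $H_t$ on $r_1,\ldots,r_\kappa$;
\item $Z$ consists of the free edges;
\item $Q\cap Q'$ is the edge $\{y,y'\}$, which is not free;
\item for $e=1,2$, $Q\cap R_e$ is the free edge $\{r_e,y\}$.
\end{itemize}

Let $U$ be any coalition.
Since $\langle U,t\rangle$ agrees with $P$ below level~$n$, it takes the test for~$\sigma$.
There are two cases.

\emph{Case}~1: \emph{$U$ contains exactly one member of the clause of some free edge.}
Then $\langle U,t\rangle$ contains both or neither of the members of that clause, so its part in $N_n$ is not a transversal.
It contains exactly one member of every clause other than those of the free edges.
So whether it misses a clause does not depend on~$t$.
Hence $\langle U,0\rangle,\ldots,\langle U,q\rangle$ all have the same value, and $U$ shows no tile.

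\emph{Case}~2: \emph{$U$ includes or is disjoint from the clause of each free edge.}
Suppose it includes $a$ free edges at~$r_1$ and $b$ free edges at~$r_2$.
Then $\langle U,t\rangle\cap N_n$ is a transversal.
One of its graphs is the copy of $H_t$ together with these free edges.
Every vertex other than $r_1$ and $r_2$ has degree at most two in that graph, and the only triangle is $r_1r_3r_4$.
So the graph is a code with position $(3+a,3+b)$ and $t$ isolated edges.
The other graph is not a code, and the transversal is not a star.
Thus $\langle U,t\rangle$ stops at level~$n$, and it wins if and only if $t=\tau_n(3+a,3+b)$.
That is, \emph{$U$ shows the tile $\tau_n(3+a,3+b)$}.

Now (R1) holds because $\emptyset$ falls under Case~2.
Condition (R2) holds because what $U$ shows depends only on its members in the clauses of free edges.
For (R3), if $U\setminus(Q\cap R_e)$ shows a tile, it falls under Case~2.
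Then so does $U\cup(Q\cap R_e)$, with exactly one more free edge at~$r_e$.
The two tiles shown are related by~$E_e$, since $\tau_n$ is a tiling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assertion (i) follows from Lemma~\ref{lem:noforks}.
Assertion (ii) follows from Lemmas \ref{lem:necessary}, \ref{lem:game}, and~\ref{lem:sufficient}.
The solvable tile systems do not form an r.e.\ set (Proposition~\ref{prop:berger} and the remark after it).
By (ii), neither do the axioms with a dummy-free, computable model.
Every dummy-free model of $\Phi_\TT$ is of type~1, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
If $\omega$ is monotonic and dummy-free, then $1-\omega$ is dummy-free and nonmonotonic.
Apply this to the game of Lemma~\ref{lem:noforks} and to the game of Lemma~\ref{lem:game} for a fixed solvable system.
It follows that the dummy-free, continuous games violating $\Phi_\TT$ always include both noncomputable and computable ones.
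The dummy-free, continuous models of $\Phi_\TT$ always include a noncomputable one, by Lemma~\ref{lem:noforks}.
So, within either class, computability is independent of $\Phi_\TT$ if and only if
$\Phi_\TT$ has a dummy-free, computable model, that is, if and only if $\TT$ is solvable.
\end{proof}

\end{document}
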